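# Noise Injection Amplifies Demonstrations: Optimal Rates Beyond 1/n for Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Imitation Learning, noise is injected into a supervisor's actions so that demonstrations resemble the rollouts of an imperfect agent. On this view, the noise should vanish as the agent improves. We ask instead how many clean demonstrations a batch of noisy ones is worth. We consider systems whose randomness comes from slips of the executed action, and supervisors that undo any wrong action in at most $u$ extra steps. If slips have probability below $1/u$, then $n$ demonstrations with $\epsilon$-greedy noise can be spliced into about $n^{\alpha}$ independent clean ones, for an explicit $\alpha>1$. For a policy class $\Pi$, the probability that the learned agent ever disagrees with the supervisor then falls as $\log|\Pi|/n^{\alpha}$, while Behavior Cloning and DAgger remain at $1/n$. Up to logarithmic factors, this rate is optimal among all interactive algorithms. It is attainable even when the supervisor's intended actions are never recorded.

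## 1. Introduction

In Imitation Learning (IL), an agent learns a sequential task from a supervisor's actions. Off-Policy methods collect labels along the supervisor's trajectories. On-Policy methods, such as DAgger (Ross et al., 2011), collect them along the agent's. Laskey et al. (2017) proposed Dart, which stays Off-Policy but perturbs the supervisor with $\epsilon$-greedy noise, setting $\epsilon$ to the agent's measured error rate.

DAgger and Dart both aim to train on the states that the agent will see at test time. This aim has a cost once the agent is good. Its remaining errors lie at rare states, and data matched to the test distribution rarely contain them.

In the grid world of Laskey et al., the system is random because the executed move sometimes slips. Rare states then come from unlucky runs of slips, and injected noise can produce such runs on purpose. This suggests a question: *can noisy demonstrations be worth more than the same number of demonstrations from the test distribution itself, and by how much?*

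We answer this question for supervisors that recover from mistakes.

- **Amplification.** With high probability, $n$ noisy demonstrations can be converted into polynomially more clean ones. The conversion uses neither the transition map nor a policy class (Theorem 4.3).
- **Optimal rate.** We determine, up to logarithms, the minimax rate at which perfect agreement with the supervisor is reached. One batch of $\epsilon$-greedy data attains it, and no interaction improves it (Theorem 5.2).
- **Optimal noise.** The best noise level lies just below the point where the supervisor stops recovering. It does not depend on the agent's error (Propositions 3.1 and 5.3).
- **No clean labels.** The same rate holds if only the noisy commands are recorded (Theorem 5.4). A supervisor with frequent, unmarked mistakes can thus be a polynomially better teacher than a perfect one.

## 2. Problem Statement

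**Modeling Choices and Assumptions.** The state set $\mathcal S$ is finite, the actions are $\{0,\dots,K-1\}$ with $K\ge2$, and the initial state $s_0$ is fixed. At each time $t<T$, an action $a_t$ is *commanded* and an action $b_t$ is *executed*. We have $b_t=a_t$ with probability $1-\eta$, and otherwise $b_t$ is uniform over the other actions. Here $0<\eta<(K-1)/K$. The next state is $f(s_t,b_t)$ for an unknown map $f$. The supervisor $\pi^*$ is a deterministic map from states to actions.

**Definition 2.1** *For an integer $u\ge2$, the instance $(f,\pi^*)$ is $u$-recoverable if there is a function $V:\mathcal S\to\{0,1,2,\dots\}$ with $V(s_0)=0$ such that:*

1. *$V(f(s,b))\le (V(s)-1)^+ + u\,\mathbf 1[b\ne\pi^*(s)]$ for all $s$ and $b$;*
2. *for each $t<T$, only one state $g_t$ with $V(g_t)=0$ is reachable at time $t$.*

The states $g_t$ form the slip-free trajectory, and $V$ bounds the time needed to rejoin it. The first condition is the recoverability condition of Ross et al. (2011), applied to this time.

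For example, a shortest-path supervisor holding a position in a grid is $2$-recoverable, with $V$ the distance to that position. Every instance with $T\ge2$ is $T$-recoverable once time is added to the state: take $V=T-t$ off the slip-free trajectory.

**Noisy Demonstrations.** The $\epsilon$-greedy supervisor commands $\pi^*(s)$ with probability $1-\epsilon$, and each other action with probability $\epsilon/(K-1)$. The executed action then differs from $\pi^*(s)$ with probability

$$p=\eta+\epsilon-\tfrac{K}{K-1}\,\epsilon\eta. \tag{1}$$

We call $p$ the *total noise*. A demonstration is *clean* if $\epsilon=0$, so clean demonstrations still contain slips. Except in Sec. 5.3, a demonstration records the states, the executed actions and the labels $\pi^*(s_t)$.

Our rates are expressed through

$$\lambda(p)=\frac{p(1-p)^{u-1}}{K-1},\qquad \alpha(p)=\frac{\ln\lambda(\eta)}{\ln\lambda(p)},\qquad \alpha^*=\begin{cases}\alpha(1/u)&\text{if }\eta<1/u,\\ 1&\text{otherwise.}\end{cases}$$

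The function $\lambda$ increases up to its maximum at $1/u$. Hence $\alpha(p)>1$ whenever $\eta<p\le1/u$.

**Objective.** The *risk* $R(\pi)$ is the probability that $\pi(s_t)\ne\pi^*(s_t)$ for some $t<T$ along a clean demonstration. It is one minus the perfect agreement of Laskey et al., who raised the question of its rate of decay.

Given the same slips, agent and supervisor move together until their first disagreement. So $R(\pi)$ is also the probability that the agent errs on its own rollout. Its expected number of errors is at most $TR(\pi)$, and its loss in any $[0,1]$-valued return is at most $R(\pi)$.

An *interactive algorithm* is given a finite class $\Pi\ni\pi^*$ and performs $n$ rollouts. It sees every state, label and executed action as they occur, chooses its commands freely, and outputs any policy. Constants $c,C>0$ depend only on $K,u,\eta$ unless stated otherwise.

## 3. Off and On-Policy Rates

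### 3.1. Off-Policy IL

Behavior Cloning on $n$ clean demonstrations has risk $O(\log|\Pi|/n)$. In general environments, interaction cannot improve the order $1/n$ (Rajaraman et al., 2020; Foster et al., 2024). These lower bounds use rare states that no choice of actions can make more likely.

Known benefits of noise chiefly concern the horizon. Zhang et al. (2025) show that it prevents exponential compounding of errors in continuous control. Kumar et al. (2022) show that noisy data can improve horizon dependence when rewards are observed. In the other direction, Sriraman et al. (2026) prove that offline learning from a noisy supervisor can require a number of demonstrations exponential in $T$.

The closest ideas come from outside IL. Hanneke & Kpotufe (2019) observe that a source distribution can give faster rates than the target distribution, which they call *super-transfer*. Their rates have the form $(d/n)^{\alpha}$ for a class of dimension $d$, under an assumed relation between the two distributions. We derive such a relation from the dynamics, obtain $d/n^\alpha$ for $d=\log_2|\Pi|$, and optimize over all ways of collecting data. The goal of turning a sample into a larger one is due to Axelrod et al. (2020), whose input and output have the same distribution.

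### 3.2. On-Policy IL

Call a rollout *cautious* if it commands the supervisor's action for as long as all policies in $\Pi$ agree on every state that the algorithm has seen.

All rollouts of Behavior Cloning are cautious. So are those of DAgger over $\Pi$, for any batch size and mixing schedule. After its first batch, so are those of Dart, since an observed error rate of zero sets $\epsilon=0$.

**Proposition 3.1** *Let $\eta<1/u$, $n\ge2$ and $T\ge C\ln n$. Suppose an algorithm collects $M\le n$ demonstrations at a fixed total noise $p$, and its other rollouts are cautious. On some $u$-recoverable instance with $|\Pi|=2$, its expected risk is at least*

$$c\,\min\{M^{-\alpha(p)},\,1/n\},$$

*where the first term is omitted if $M=0$.* [Proof in Appendix]

Thus Behavior Cloning, DAgger, and Dart with a fixed batch size all remain at $1/n$ in our model.

## 4. The Amplification Problem

### 4.1. Cutting Demonstrations into Words

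Let $x_t=b_t-\pi^*(s_t) \bmod K$ be the *deviation* at time $t$. We track the supervisor's backlog with the queueing recursion of Lindley (1952):

$$W_0=0,\qquad W_{t+1}=(W_t-1)^+ + u\,\mathbf 1[x_t\ne0]. \tag{2}$$

Cutting the deviation sequence at the times when $W_t=0$ divides it into *words*. The shortest word is the single symbol $0$.

**Lemma 4.1** *Consider a $u$-recoverable instance at total noise $p$. The deviations are independent, and each takes every nonzero value with probability $p/(K-1)$. For $t<T$, $W_t=0$ implies $s_t=g_t$. If $p<1/u$, then words are almost surely finite and $\Pr(W_t=0)\ge1-up$.* [Proof in Appendix]

The states and labels along a word therefore depend only on the word and its starting time. Segments from different demonstrations can be joined.

**Lemma 4.2** *Let $\eta<p<1/u$. Denote by $P$ and $Q$ the laws of a word at total noise $\eta$ and $p$. For every word $w$,*

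$$P(w)\le\big(2Q(w)\big)^{\alpha(p)}.$$

[Proof in Appendix]

The reason is that a long word must contain a fraction of about $1/u$ wrong actions, or the supervisor would have caught up. Every rare word is rare because it contains many slips, so a single noise level raises the probability of all of them.

### 4.2. Splicing Clean Demonstrations

Fix $\delta\in(0,1)$ and any $\Lambda\ge8\ln(3nT/\delta)$. Set

$$\nu=\frac{n(1-up)}2,\qquad \rho=2\Big(\frac{2\Lambda}{\nu}\Big)^{\alpha(p)-1},\qquad N=\Big\lfloor\frac{\nu}{2\rho}\Big\rfloor. \tag{3}$$

Call a word *heavy* if $Q(w)\ge\Lambda/\nu$, and *light* otherwise. The data are likely to contain every heavy word, so these can be reused freely. Light words are over-represented by a factor of at least $1/\rho$, so a few of them can supply many clean demonstrations.

Algorithm 1 combines these facts. It uses rejection sampling, and it joins segments at regeneration times as in the regenerative bootstrap (Datta & McCormick, 1993).

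**Algorithm 1** Splice

```
Input: n demonstrations at total noise p
For each t < T, list the words that start at time t in L_t,
   in the order of the demonstrations
   (complete any word that overruns T with fresh symbols at noise p)
for i = 1 to N do
   t = 0
   while t < T do
      with probability ρ:
         take the next unused entry v of L_t
         if v is light, select w = v with probability P(v)/(ρ Q(v))
      if nothing was selected, draw w from P( · | heavy)
      append to trajectory i the recorded segment of w in L_t
      t = t + |w|
   end while
end for
(fail if a required entry or segment is missing)
```

**Theorem 4.3** *Consider a $u$-recoverable instance with $\eta<p<1/u$, and suppose $\rho\le1$. There is a coupling under which, with probability at least $1-\delta$, the output of Splice equals $N$ independent clean demonstrations. Moreover,*

$$N\ge\frac{\nu}{8}\Big(\frac{\nu}{2\Lambda}\Big)^{\alpha(p)-1}.$$

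[Proof in Appendix]

For fixed $p$, this is $n^{\alpha(p)}$ up to logarithms, and the horizon enters only through $\ln T$. Any guarantee for a procedure run on $N$ clean demonstrations now holds with $n$ noisy ones, at an extra failure probability of $\delta$. This includes misspecified policy classes and models chosen after the data were collected.

## 5. Optimal Stochastic Off-Policy IL

### 5.1. The Effect on Perfect Agreement

A policy that fits the noisy demonstrations also fits everything spliced from them. A learner that fits its data therefore benefits without ever running Splice.

**Corollary 5.1** *Under the conditions of Theorem 4.3, the following holds with probability at least $1-2\delta$. Every $\pi\in\Pi$ that agrees with all recorded labels satisfies*

$$R(\pi)\le\frac{\min\{\ln(|\Pi|/\delta),\ nT\}}{N}.$$

[Proof in Appendix]

### 5.2. Choosing the Noise Level

The exponent $\alpha(p)$ is largest at $p=1/u$, but $u$ may be unknown. It suffices to pool data from a grid of noise levels.

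**Algorithm 2** Sweep

```
G = ⌈ln n⌉
for j = 0 to G do
   collect ⌊n/(G+1)⌋ demonstrations with ε = j/G
end for
return any π in Π that agrees with all labels
```

Sweep collects all its data in parallel, trains once, and needs neither $u$ nor $\eta$. Let $\mathcal R(n,T,d)$ be the smallest worst-case expected risk of any interactive algorithm over $u$-recoverable instances with $|\Pi|\le2^d$.

**Theorem 5.2** *For all integers $n\ge2$, $d\ge1$ and $T\ge C\ln n$,*

$$\mathcal R(n,T,d)=\min\Big\{1,\ \frac{\min\{d,\,nT\}}{n^{\alpha^*}}\Big\}$$

*up to a factor of $(C\ln nT)^C$, and Sweep attains this rate.*

*Furthermore, suppose an interactive algorithm outputs, on every $u$-recoverable instance, $N$ trajectories within total variation distance $1/10$ of $N$ independent clean demonstrations. Then $N\le C\,(n\ln^{3/2}n)^{\alpha^*}$.* [Proof in Appendix]

So polynomial amplification is possible exactly when $\eta<1/u$. State-dependent noise, correlated noise and adaptive exploration cannot improve the worst-case exponent.

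Proposition 3.1 with $M=n$ shows that $\alpha(p)$ is also the exact exponent of each fixed level $p\in(\eta,1/u)$. Above $1/u$, learning can fail entirely.

**Proposition 5.3** *Let $\eta<1/u<p$ and $T\ge1+\ln(2n)/(2(p-1/u)^2)$. For any learner that uses only $n$ demonstrations at total noise $p$, some $u$-recoverable instance with $|\Pi|=2$ gives expected risk at least $(1-u\eta)/4$.* [Proof in Appendix]

For comparison, the bound behind Dart equals $T\sqrt{1-(1-\epsilon)^T}$ for a perfect agent, and so recommends $\epsilon=0$. The fastest rate requires a mismatch between training and testing that does not shrink with $n$.

### 5.3. Learning Without Clean Labels

Suppose now that only the states and the noisy commands are recorded. Let $\hat\pi\in\Pi$ minimize the number of disagreements with those commands. Let $\tilde\pi$ take the most frequent command at each state visited at least $\Lambda/2$ times, and follow $\hat\pi$ elsewhere.

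**Theorem 5.4** *Let $\gamma=1-up$ and $\Lambda=16\gamma^{-2}\ln(3KnT/\delta)$. Under the conditions of Theorem 4.3, with probability at least $1-4\delta$,*

$$R(\tilde\pi)\le\frac{\min\{8\gamma^{-2}\ln(|\Pi|/\delta),\ nT\}}{N}.$$

*In particular, for large $n$ the choice $p=1/u-1/\ln n$ attains the rate of Theorem 5.2.* [Proof in Appendix]

This contrasts with the exponential lower bound of Sriraman et al. (2026) for general environments. When the supervisor recovers and the system slips, the supervisor's unmarked mistakes make learning faster.

## 6. Examples and Extensions

### 6.1. Holding a Position

The table gives the exponent $\alpha^*$ and the injected noise $\epsilon^*$ that solves $p=1/u$ in Eq. 1.

| $K$ | $u$ | $\eta$ | $\epsilon^*$ | $\alpha^*$ |
|---|---|---|---|---|
| 5 | 2 | 0.16 | 0.425 | 1.22 |
| 5 | 2 | 0.01 | 0.496 | 2.16 |
| 2 | 2 | 0.01 | 0.500 | 3.33 |
| 5 | 10 | 0.001 | 0.099 | 1.79 |

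The first row uses the action count and slip rate of the grid world of Laskey et al. They report that a fixed $\epsilon=0.5$ outperformed their adaptive rule. This agrees in direction with our analysis but does not test it, since their learner does not fit the supervisor exactly and their task includes reaching the goal.

When the task is to hold a position, amplification also acts on the length of a demonstration.

**Corollary 6.1** *Suppose Definition 2.1 holds with $g_t=s_0$ for all $t\ge0$. Fix $p\in(\eta,1/u)$ and $\delta\in(0,1/3)$, and record one noisy demonstration of $m$ steps. For all large $m$ and any given horizon $T$, with probability at least $1-3\delta$, every $\pi\in\Pi$ that agrees with its labels satisfies*

$$R(\pi)\le C'\,T\ln(|\Pi|/\delta)\,\frac{(\ln m)^{\alpha(p)-1}}{m^{\alpha(p)}}.$$

*Here $C'$ and the threshold on $m$ depend only on $K,u,\eta,p,\delta$.* [Proof in Appendix]

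The agent can therefore run without error for polynomially longer than it was taught.

### 6.2. Irregular Slips

Uniform slips give an exact exponent, but the speed-up does not require them.

**Corollary 6.2** *Let the law of the executed action depend in an arbitrary, unknown way on the state and the command, with slip probability at most $\eta$. Suppose $\epsilon>0$, $\epsilon+\eta<1/u$, and*

$$\alpha'=\frac{\ln\eta}{\ln\big((1-\eta)^u\lambda(\epsilon)\big)}>1.$$

*Then Corollary 5.1 holds with $\epsilon+\eta$ in place of $p$ and $\alpha'$ in place of $\alpha(p)$ in Eq. 3.* [Proof in Appendix]

## 7. Conclusion & Future Work

We showed that injected noise can make demonstrations polynomially more valuable than data from the test distribution. For recovering supervisors in systems with slips, we found the optimal exponent and showed that plain $\epsilon$-greedy noise attains it.

The result has limits. It assumes a deterministic supervisor, a fixed initial state and exact recovery. Rare events that no action can provoke remain subject to the known $1/n$ lower bounds. Our logarithmic factors are not sharp, and we have run no experiments. A natural next question is whether approximate recovery permits amplification in continuous systems.

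## 8. Appendix

We use three standard bounds for a binomial variable $X$ with $m$ trials and mean $\mu$:

- $\Pr(X\le\mu/2)\le e^{-\mu/8}$;
- $\Pr(X\ge2\mu')\le e^{-\mu'/3}$ for any $\mu'\ge\mu$;
- each of $\Pr(X\ge\mu+ms)$ and $\Pr(X\le\mu-ms)$ is at most $e^{-2ms^2}$ (Hoeffding's inequality).

Throughout, $\Gamma=\ln(|\Pi|/\delta)$.

### 8.1. Proof for Section 3

**Proof of Proposition 3.1.** Let $w$ consist of $k$ copies of the string $10\cdots0$ of length $u$. The environment has a path of states $0,1,\dots,uk$, with $s_0=0$, and an absorbing sink. Executing the next symbol of $w$ advances along the path. Any other action leads to the sink.

Call the last path state the *needle*. All actions lead from it to the sink. The two policies in $\Pi$ command $0$ everywhere except at the needle, where one commands $0$ and the other commands $1$. Choose $\pi^*$ uniformly from $\Pi$.

Set $V=0$ at the sink, and let $V$ follow Eq. 2 along $w$. Then $V$ is positive on the path after $s_0$, and Definition 2.1 holds.

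A demonstration at total noise $p$ reaches the needle with probability $\lambda(p)^k$. Until the needle has been seen, a cautious rollout reaches it with probability $\lambda(\eta)^k$. Take the smallest $k$ such that

$$M\lambda(p)^k\le\tfrac14\quad\text{and}\quad n\lambda(\eta)^k\le\tfrac14.$$

Since $\lambda\le1/4$, we have $k=O(\ln n)$, and so $uk<T$.

With probability at least $1/2$ the needle is never seen. In that case the output is independent of its label, so the expected risk is at least $\lambda(\eta)^k/4$. One of the two conditions fails at $k-1$, and $\lambda(\eta)=\lambda(p)^{\alpha(p)}$. Hence

$$\lambda(\eta)^{k-1}\ge\min\{(4M)^{-\alpha(p)},(4n)^{-1}\}.$$

Since $\alpha(p)\le\alpha^*$, the claim follows. ∎

### 8.2. Proofs for Section 4

**Proof of Lemma 4.1.** The deviation is the sum modulo $K$ of the command error $a_t-\pi^*(s_t)$ and the slip $b_t-a_t$. These are independent of each other and of the past. Each gives equal probability to all nonzero values, so their sum does too. The sum is zero with probability

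$$(1-\epsilon)(1-\eta)+\frac{\epsilon\eta}{K-1}=1-p.$$

Definition 2.1 and induction give $V(s_t)\le W_t$. So $W_t=0$ implies $s_t=g_t$.

While positive, $W$ has drift $up-1$. If $p<1/u$, it therefore returns to zero almost surely. Eq. 2 is monotone in its initial value and $W_1\ge W_0$, so $EW_{t+1}\ge EW_t$. Taking expectations in Eq. 2 gives

$$0\le EW_{t+1}-EW_t=up-\Pr(W_t>0).\qquad∎$$

**Proof of Lemma 4.2.** Suppose the first $\ell\ge1$ symbols of a word include $k$ nonzero ones. The backlog is then $1+uk-\ell$. A complete word with $k$ nonzero symbols thus has length $uk+1$, and

$$Q(w)=\Big(\frac p{K-1}\Big)^k(1-p)^{(u-1)k+1}=(1-p)\lambda(p)^k.$$

Likewise $P(w)=(1-\eta)\lambda(\eta)^k$. Since $p<1/2$,

$$P(w)\le\lambda(\eta)^k=\big(\lambda(p)^k\big)^{\alpha(p)}\le(2Q(w))^{\alpha(p)}.\qquad∎$$

**Proof of Theorem 4.3.** The condition $\rho\le1$ implies $\nu>2\Lambda$. Hence $\nu/(2\rho)\ge1$ and $N\ge\nu/(4\rho)$, which is the stated bound. The word $0$ is heavy, because $1-p>1/2>\Lambda/\nu$.

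For a light word, Lemma 4.2 gives

$$P(w)\le2(2Q(w))^{\alpha(p)-1}Q(w)\le\rho\,Q(w). \tag{4}$$

So the selection probabilities in Splice are at most one.

*The coupling.* For each $t<T$, draw an infinite list of independent words with law $Q$. Generate the noisy demonstrations in order. Whenever one has $W_t=0$, it continues with the next entry of list $t$. That entry is independent of all entries used so far, so the demonstrations have the correct law. The list $L_t$ is then an initial part of infinite list $t$.

Consider an ideal version of Splice. It reads the infinite lists from their beginnings and computes states from the true $f$ and $\pi^*$, so it never fails. Given everything it has done so far, its next word equals a given light $w$ with probability

$$\rho\cdot Q(w)\cdot\frac{P(w)}{\rho Q(w)}=P(w).$$

With the remaining probability, which is $P(\text{heavy})$, it draws from $P(\cdot\mid\text{heavy})$. Its words are therefore independent with law $P$. Its output is exactly $N$ independent clean demonstrations.

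*The good event.* Let $\mathcal E$ be the event that, for every $t<T$:

- (a) $L_t$ has at least $\lceil\nu\rceil$ entries;
- (b) every heavy word occurs at least $\Lambda/2$ times among the first $\lceil\nu\rceil$ entries of infinite list $t$;
- (c) the ideal version takes at most $\nu$ entries from list $t$.

On $\mathcal E$, every entry and segment that Splice requires is recorded. By Lemma 4.1, a word and its starting time determine the segment. The real and ideal outputs therefore coincide.

It remains to bound the probability of failure for each $t$.

- By Lemma 4.1, the length of $L_t$ is binomial with mean at least $2\nu$. So (a) fails with probability at most $e^{-\nu/4}$.
- There are at most $\nu/\Lambda\le n$ heavy words, each with mean count at least $\Lambda$. So (b) fails with probability at most $ne^{-\Lambda/8}$.
- Each output trajectory tosses the $\rho$-coin at time $t$ at most once, and $N\rho\le\nu/2$. So (c) fails with probability at most $e^{-\nu/6}$.

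Since $\nu>2\Lambda$, the total over all $t$ is at most $T(n+2)e^{-\Lambda/8}\le\delta$. ∎

### 8.3. Proofs for Section 5

Let $\mathcal S_h$ be the set of states visited before time $T$ along heavy words, over all starting times. This set is not random. On $\mathcal E$, each of its states is visited at least $\Lambda/2$ times in the data.

By Eq. 4, $P(\text{light})\le\rho$. At most one word starts at each time, so a union bound gives

$$R(\pi)\le T\rho\le nT/N\quad\text{whenever }\pi=\pi^*\text{ on }\mathcal S_h. \tag{5}$$

**Proof of Corollary 5.1.** A fixed policy with risk above $\Gamma/N$ agrees with $N$ independent clean demonstrations with probability at most $e^{-\Gamma}=\delta/|\Pi|$. With probability at least $1-\delta$, no such policy in $\Pi$ agrees with the ideal output of Splice.

On $\mathcal E$, a policy that agrees with the recorded labels also agrees with that output. It is also correct on $\mathcal S_h$, so Eq. 5 applies. ∎

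**Proof of Theorem 5.2, upper bound.** Put $m=\lfloor n/(G+1)\rfloor$ and $\delta=n^{-\alpha^*}$. The claim is trivial for bounded $n$, so assume $n$ is large.

If $\eta\ge1/u$, use the $m$ demonstrations with $\epsilon=0$. The union bound above gives expected risk at most $\Gamma/m+\delta$, which suffices.

Now let $\eta<1/u$. By Eq. 1, the total noise levels of Sweep run from $\eta$ to $1-\eta/(K-1)>1/2$ in steps of at most $1/G$. One of them therefore satisfies

$$p>\eta,\qquad 1/G\le1/u-p\le2/G.$$

Apply Corollary 5.1 to the $m$ demonstrations at this level, with $\Lambda=8\ln(3nT/\delta)$. Then $cn/\ln^2n\le\nu\le n$. The function $\alpha$ is continuously differentiable on $[\eta,1/u]$, so $\alpha(p)\ge\alpha^*-C/\ln n$.

If $\rho>1$, then $\nu\le C\Lambda$. This forces $n\le C\ln^3(nT)$, and the claim is again trivial. Otherwise $1\le\nu/(2\Lambda)\le n$, and

$$N\ge\frac\nu8\Big(\frac\nu{2\Lambda}\Big)^{\alpha^*-1}n^{-C/\ln n}\ge\frac{n^{\alpha^*}}{(C\ln nT)^C}. \tag{6}$$

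The expected risk is at most $\min\{\Gamma,nT\}/N+2\delta$, and $\Gamma\le d+\alpha^*\ln n$. ∎

**Proof of Theorem 5.2, lower bound.** Let $\theta=\max\{\eta,1/u\}$ and

$$\varphi(r)=\theta\ln\frac{K-1}r+(1-\theta)\ln\frac1{1-r},\qquad H=\varphi(\theta).$$

Then $\varphi(\eta)=\alpha^*H$. This is immediate if $\theta=\eta$. Otherwise it follows from $\varphi(r)=-\frac1u\ln\lambda(r)$.

*Counting hiding places.* For an integer $\ell\ge1$, put $k=\lceil\theta\ell\rceil$. Let $Z$ be the set of strings of length $\ell$ that have exactly $k$ nonzero symbols and keep $W_1,\dots,W_\ell$ positive. Positivity holds exactly when all partial sums of $u\mathbf 1[x_i\ne0]-1$ are nonnegative.

The full sum is $uk-\ell\ge0$. So any string with $k$ nonzero symbols lies in $Z$ once rotated to start just after a minimum of its partial sums (Dvoretzky & Motzkin, 1947). With Stirling's formula,

$$|Z|\ge\frac1\ell\binom\ell k(K-1)^k\ge c_1e^{H\ell}\ell^{-3/2}$$

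for some $c_1>0$. Take the smallest $\ell$ for which the right side is at least $2n$. Then $\ell=O(\ln n)$ and $e^{H\ell}=O(n\ln^{3/2}n)$. Every string in $Z$ has the same clean probability

$$q=\Big(\frac\eta{K-1}\Big)^k(1-\eta)^{\ell-k}\ge ce^{-\alpha^*H\ell}\ge c\,(n\ln^{3/2}n)^{-\alpha^*}. \tag{7}$$

*The instance.* Take distinct states $g_0,\dots,g_T$, with $g_T$ absorbing. Divide time into $B=\lfloor T/(\ell+1)\rfloor\ge1$ blocks of $\ell+1$ steps. For each block $j$, draw an independent uniform bijection $\sigma_j:Z\to\{1,\dots,|Z|\}$. A block starts at the current $g_t$ and evolves as follows.

- While the actions executed in the block form a nonempty proper prefix of a string in $Z$, the state consists of $j$ and that prefix.
- If they cease to form a prefix, the system moves to the current $g_t$. It follows $g$ to the next block, whatever actions are executed.
- If they complete a string $z\in Z$, the system enters the state $(j,\sigma_j(z))$. Every action then returns it to $g$.

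After the last block the system follows $g$.

Fix $d'=\min\{d,B|Z|\}$ states of the form $(j,i)$, and call them needles. Let $\Pi$ contain the $2^{d'}$ policies that command $0$ or $1$ at each needle and $0$ elsewhere. Draw $\pi^*$ uniformly from $\Pi$.

Set $V=0$ on $g$, $V=W$ on prefix states, and $V=1+uk-\ell\ge1$ on the states $(j,i)$. Definition 2.1 then holds for every choice of $\sigma$ and $\pi^*$.

*The risk.* Each rollout evaluates $\sigma_j$ at no more than one string. However the algorithm acts, a new string reveals a uniformly random unused index. Each needle is therefore seen with probability at most $n/|Z|\le1/2$.

Let $U_j$ count the unseen needles in block $j$, and let $U=\sum_jU_j$. Then $U\le d'$ and $EU\ge d'/2$.

Condition on $\sigma$ and on the algorithm's entire run. The labels of unseen needles are still independent fair bits. The states of a fresh clean demonstration do not depend on these bits, and its blocks are independent. At the first unseen needle that it meets, the output errs with probability at least $1/2$. The conditional expected risk is thus at least

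$$\frac12\Big(1-\prod_j(1-U_jq)\Big)\ge\frac12\big(1-e^{-Uq}\big)\ge\frac U{2d'}\big(1-e^{-d'q}\big),$$

where the last step uses concavity. Averaging gives expected risk at least $\min\{1,d'q\}/8$. Since $B|Z|\ge nT/(\ell+1)$, Eq. 7 yields the lower bound.

*The limit on amplification.* Take $d=1$. The needle is unseen with probability at least $1/2$, so no algorithm guesses its label with probability above $3/4$.

If $N\ge3/q$, then $N$ clean demonstrations display that label with probability at least $1-e^{-3}$. An output within distance $1/10$ of them would reveal it with probability above $0.85$. Hence $N<3/q$, and Eq. 7 completes the proof. ∎

**Proof of Proposition 5.3.** Use the states $(t,W)$, evolving by Eq. 2 with $x_t=b_t$, and put $V=W$. All transitions out of time $T-1$ lead to one absorbing state with $V=0$. The supervisor commands $0$ everywhere except at $(T-1,0)$, where its label is a fair bit.

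We have $W_{T-1}\ge u\sum_{t<T-1}\mathbf 1[x_t\ne0]-(T-1)$. By Hoeffding's inequality, a noisy demonstration visits $(T-1,0)$ with probability at most

$$e^{-2(T-1)(p-1/u)^2}\le\frac1{2n}.$$

The bit is therefore unseen with probability at least $1/2$, and is then guessed wrongly with probability at least $1/2$. By Lemma 4.1, a clean demonstration visits this state with probability at least $1-u\eta$. ∎

**Proof of Theorem 5.4.** Write

$$\epsilon'=\frac{\epsilon}{K-1},\qquad r=\sqrt{\frac{\epsilon'}{1-\epsilon}},\qquad h=\big(\sqrt{1-\epsilon}-\sqrt{\epsilon'}\big)^2.$$

With $\kappa=K/(K-1)\le u$, Eq. 1 reads $1-\kappa p=(1-\kappa\epsilon)(1-\kappa\eta)$. Hence

$$1-\epsilon-\epsilon'=1-\kappa\epsilon\ge1-\kappa p\ge\gamma.$$

It follows that $0<r<1$. Since $(\sqrt{1-\epsilon}+\sqrt{\epsilon'})^2\le2$, we also get $h\ge\gamma^2/2$.

Fix a state $s$ and an action $b\ne\pi^*(s)$. For a noisy command $a$ at $s$, let $X=\mathbf 1[a\ne b]-\mathbf 1[a\ne\pi^*(s)]$. Then

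$$E\,r^X=2\sqrt{\epsilon'(1-\epsilon)}+(K-2)\epsilon'=1-h. \tag{8}$$

The next two steps are standard arguments for learning with random label noise (Angluin & Laird, 1988).

*The minimizer makes few true errors on the data.* Let $J(\pi)$ count the recorded steps at which $\pi(s_t)\ne\pi^*(s_t)$. Let $Y(\pi)$ be the number of disagreements of $\pi$ with the commands, minus that of $\pi^*$. Applying Eq. 8 step by step, conditionally on the past, shows that

$$E\big[r^{Y(\pi)}(1-h)^{-J(\pi)}\big]=1.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ this variable is at most $|\Pi|/\delta$ for every $\pi\in\Pi$. Since $Y(\hat\pi)\le0$, we obtain $J(\hat\pi)\le\Gamma/h$.

*The votes are correct.* Number the recorded states in order of discovery. The command errors at successive visits to each state can be drawn in advance as an independent sequence. By Eq. 8, a given nonzero error occurs at least as often as zero among the first $v$ terms with probability at most $(1-h)^v$.

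Take a union bound over at most $nT$ states, the counts $\Lambda/2\le v\le nT$, and the nonzero errors. All votes used by $\tilde\pi$ are then correct, except with probability at most $Kn^2T^2e^{-h\Lambda/2}\le\delta$.

*Passing to clean demonstrations.* Run Splice on the unobserved deviations, for the analysis only. For $\pi\in\Pi$, let $\pi^\circ$ equal $\pi^*$ on $\mathcal S_h$ and $\pi$ elsewhere. These policies do not depend on the data. By the binomial bound, with probability at least $1-\delta$, each $\pi^\circ$ with risk above $8\Gamma/N$ errs on more than $NR(\pi^\circ)/2$ of the ideal trajectories.

Assume these three events and $\mathcal E$. The votes cover $\mathcal S_h$ and are correct. So Eq. 5 applies to $\tilde\pi$, and $R(\tilde\pi)\le R(\hat\pi^\circ)$.

The policy $\hat\pi^\circ$ can err on a spliced trajectory only inside a light word. Splice uses each recorded occurrence of a light word at most once. Hence $\hat\pi^\circ$ errs on at most $J(\hat\pi)$ trajectories, and

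$$R(\tilde\pi)\le\frac{\max\{8\Gamma,\,2\Gamma/h\}}N\le\frac{8\Gamma}{\gamma^2N}.$$

For $p=1/u-1/\ln n$ and $\delta=n^{-\alpha^*}$, both $1/\gamma$ and $\Lambda$ are polylogarithmic in $nT$. The argument leading to Eq. 6 then gives the rate of Theorem 5.2. ∎

### 8.4. Proofs for Section 6

**Proof of Corollary 6.1.** All words start at the same state, so one list suffices. Let $X$ count the nonzero deviations in the $m$ steps. Each complete word contributes $-1$ to $uX-m$, and an incomplete word contributes a nonnegative amount. There are therefore at least $m-uX$ complete words. For large $m$, Hoeffding's inequality makes this at least $\nu=m(1-up)/2$ with probability at least $1-\delta$.

Take $\Lambda=8\ln(3m/\delta)$, and define $\rho$ and $N$ by Eq. 3. For large $m$ we have $\rho\le1$. Apply the word selection rule of Splice $N$ times to this list. As in Theorem 4.3, we obtain $N$ independent words with law $P$. All of them are recorded, except with a further probability of at most $\delta$.

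If $N\ge T$, divide them into groups of $T$ words and truncate each group to $T$ steps. This gives at least $N/(2T)$ independent clean demonstrations. The union bound of Corollary 5.1 yields $R(\pi)\le2T\Gamma/N$. If $N<T$, this inequality is trivial. Finally, $N$ is of order $m^{\alpha(p)}/(\ln m)^{\alpha(p)-1}$. ∎

**Proof of Corollary 6.2.** Given the past, a deviation is nonzero with probability at most $\epsilon+\eta$. So $W$ is dominated by Eq. 2 driven by independent deviations at that rate. Words are thus finite, and $\Pr(W_t=0)\ge1-u(\epsilon+\eta)$.

A word that starts at time $t$ starts at $g_t$. Letting the system run past $T$ if needed, it has a clean law $P_t$ and a noisy law $Q_t$ that do not depend on the earlier history.

If $w$ has $k$ nonzero symbols, then $P_t(w)\le\eta^k$. The noisy supervisor produces $w$ whenever its command errors spell $w$ and no slip occurs. Therefore

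$$Q_t(w)\ge(1-\eta)^{uk+1}(1-\epsilon)\lambda(\epsilon)^k\ge\tfrac12\big((1-\eta)^u\lambda(\epsilon)\big)^k.$$

Thus $P_t(w)\le(2Q_t(w))^{\alpha'}$. The proofs of Theorem 4.3 and Corollary 5.1 now apply with $P_t$ and $Q_t$ at each starting time. The learner need not know these laws, since Splice is used only in the analysis. ∎
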